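# Quantum Agnostic Learning in Fixed VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic PAC learning when the learner can run both a unitary that prepares the data distribution and its inverse. With classical or quantum examples, excess error $\epsilon$ costs $\Theta(d/\epsilon^2)$ samples for a class of VC dimension $d$. It has been open whether the unitary and its inverse improve the dependence on $\epsilon$. We show that for every fixed $d\ge3$ the worst-case query complexity is $\tilde\Theta(\epsilon^{-2d/(d+2)})$. There is thus a polynomial speedup in every fixed dimension, but for $d\ge3$ it is less than quadratic. For the upper bound, we give a quantum algorithm that selects the best of many functions arranged on a tree, and apply it to a tree of hypotheses with low crossing number. The lower bound uses point–hyperplane incidences over a finite field and holds for improper learners. The complexity is $\tilde\Theta(1/\epsilon)$ for $d=1$. For $d=2$ we only place the exponent between $1$ and $10/9$.

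## 1 Introduction

Agnostic PAC learning is the standard model of classification without assumptions on the labels. A learner draws labeled examples from an unknown distribution. It must output a classifier whose error is within $\epsilon$ of the best error in a given class. For a class of VC dimension $d$, this takes $\Theta(d/\epsilon^2)$ examples.

Quantum examples do not change this bound [Arunachalam and de Wolf, 2018]. A learner who holds the circuit that generates the data can do more, because the circuit can be run backwards. Salmon et al. [2024] showed that this lowers the cost of *realizable* learning from $\Theta(d/\epsilon)$ to $\tilde\Theta(d/\sqrt\epsilon)$. Isogai et al. [2026] showed that forward calls alone give no worst-case gain, in either the realizable or the agnostic setting.

The agnostic case with inverse calls has remained open. It is Open Problem 9 in the survey of Chatterjee [2026], and it is raised again in [Isogai et al., 2026, Section 1.3]. A single error rate can be estimated with $O(1/\epsilon)$ calls, which suggests a quadratic speedup. However, the known bounds of order $1/\epsilon$ depend on the size of the class or the dimension of the oracle, and neither is bounded in terms of $d$. This leaves the following question.

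*How many calls to the state-preparation unitary and its inverse does agnostic learning require in VC dimension $d$?*

We answer it, up to logarithmic factors, for every fixed $d\ne2$. Our contributions are the following (see Table 1).

- We give a quantum algorithm that minimizes an expectation over functions formed by summing increments along the paths of a tree. Its cost is controlled by the size of the increments on a random subtree (Theorem 1).
- We obtain a proper agnostic learner with $\tilde O(\epsilon^{-2d/(d+2)})$ queries for every class of VC dimension $d\ge3$. The bound is independent of the sizes of the domain, the class and the oracle (Theorem 2).
- We prove a matching lower bound, valid for improper learners and for oracles without an auxiliary register (Theorem 3).

All proofs are in the Appendix.

| Access | Reference | Assumption | Complexity |
|---|---|---|---|
| Quantum examples | [Arunachalam and de Wolf, 2018] | VC dimension $d$ | $\Theta(d/\epsilon^2)$ |
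| $U$ only | [Isogai et al., 2026] | VC dimension $d$ | $\Theta(d/\epsilon^2)$ |
| $U,U^\dagger$ | [Cornelissen et al., 2022] | $M$ hypotheses | $\tilde O(\sqrt M/\epsilon)$ |
| $U,U^\dagger$ | **This paper** | $d=1$ | $\tilde\Theta(1/\epsilon)$ |
| $U,U^\dagger$ | **This paper** | $d=2$ | $\Omega(1/\epsilon)$ and $\tilde O(\epsilon^{-10/9})$ |
| $U,U^\dagger$ | **This paper** | fixed $d\ge3$ | $\tilde\Theta(\epsilon^{-2d/(d+2)})$ |

*Table 1: Worst-case complexity of agnostic learning at constant confidence.*

## 2 Related Work

**Quantum Mean Estimation and Learning.** Estimating one bounded mean takes $\Theta(1/\epsilon)$ queries [Brassard et al., 2002; Nayak and Wu, 1999]. Cornelissen et al. [2022] estimate $M$ bounded means with $\tilde O(\sqrt M/\epsilon)$ queries, using the linear phases of Jordan [2005]. Applied to a net of $\epsilon^{-d}$ hypotheses, this does not improve on sampling once $d\ge2$. Zanger [2023] gives an $O(1/\epsilon)$ bound for a fixed finite class as $\epsilon\to0$. Tomography gives $\tilde O(D/\epsilon)$ for an oracle of dimension $D$; see [Isogai et al., 2026].

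**Quantum Query Techniques.** Our algorithm is specified by a dual adversary solution for state-generating oracles [Belovs, 2015]. We analyze it with the effective spectral gap argument of Lee et al. [2011]. The plan of loading a random set and then inserting a certificate comes from algorithms for element distinctness and $k$-distinctness [Ambainis, 2007; Belovs, 2012]. Our lower bound uses the compressed oracle of Zhandry [2019], in its form for product distributions [Hamoudi and Magniez, 2023].

**Geometry of VC Classes.** Writing a hypothesis as a sum of increments across scales is the usual chaining method. Our tree is built from the packing bound of Haussler [1995] and the reweighting technique of Chazelle and Welzl [1989], with the roles of points and sets exchanged.

## 3 Preliminaries

### 3.1 Quantum Computation

**Oracle.** Let $P$ be a distribution on a finite set $\Omega$, and write $Pf$ for the expectation of $f$. An oracle for $P$ is a unitary $U$ on a known finite-dimensional space $\mathcal K$ with
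$$U|0\rangle=\sum_{\omega\in\Omega}\sqrt{P(\omega)}\,|\omega\rangle|\mathrm{aux}_\omega\rangle ,$$
where the auxiliary unit vectors are arbitrary. A query is a call to $U$ or $U^\dagger$, possibly controlled. Every unit vector $\phi\in\mathcal K$ defines a distribution $P_\phi$ by measuring the first register. Functions on $\Omega$ act on $\mathcal K$ by multiplication.

We count only queries and allow any separable workspace. The states reachable with $T$ queries are polynomials of degree at most $T$ in the entries of $U$ and $U^\dagger$, so a finite-dimensional workspace always suffices.

**Factorization norm.** For a kernel $E(\psi,\phi)$, let $\gamma_2(E)$ be the infimum of $\sup_\psi\|e_\psi\|\cdot\sup_\phi\|r_\phi\|$ over factorizations $E(\psi,\phi)=\langle e_\psi|r_\phi\rangle$. It is a norm. It is submultiplicative under entrywise products, and it does not increase when rows are set to zero.

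### 3.2 Agnostic Learning

Let $\mathcal X$ be finite, $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ and $\Omega=\mathcal X\times\{\pm1\}$. The loss of $h$ is $\ell_h(x,y)=\mathbb 1[h(x)\ne y]$. Given any oracle for any $P$, a learner must output, with probability at least $2/3$, a classifier $\hat h$ with
$$P\ell_{\hat h}\le\min_{h\in\mathcal H}P\ell_h+\epsilon .$$
It is *proper* if $\hat h\in\mathcal H$. Let $Q_d(\epsilon)$ be the supremum, over finite domains and classes of VC dimension at most $d$, of the number of queries needed.

Throughout, $d$ is fixed and $\epsilon$ is small. Constants may depend on $d$. The symbols $\tilde O$, $\tilde\Theta$ and $\lesssim$ also hide powers of $\log(1/\epsilon)$.

## 4 Quantum Selection on a Tree

In a rooted tree, $j^-$ denotes the parent of $j$, and $i\succeq j$ means that $i$ lies in the subtree of $j$, which includes $j$.

**Definition 1.** Let $\mathcal F$ be a set of functions $\Omega\to[-2,2]$, and let $A\ge1$ and $L\ge2$. Consider a finite rooted tree in which each node $j$ carries a real vector-valued function $v_j$ on $\Omega$ and a rate $\pi_j\in[e^{-L},1]$, with $\pi_{\rm root}=1$ and $\pi_j\le\pi_{j^-}$. Put
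$$S_j(\omega)=\sum_{i\succeq j}\frac{\pi_i}{\pi_j}\,|v_i(\omega)|^2 .$$
This is an *$(A,L)$-tree for $\mathcal F$* if the following hold.

- **(T1)** Paths from the root have at most $L$ nodes, $|\mathcal F|\le e^L$, and $\omega\mapsto(v_j(\omega))_j$ takes at most $e^L$ values.
- **(T2)** Each $f\in\mathcal F$ equals a constant plus $\sum_{j\preceq j(f)}c_j\cdot v_j$, for some node $j(f)$ and vectors with $\sum_j|c_j|^2\le L$.
- **(T3)** $S_j(\omega)\le A$ for all $j$ and $\omega$.

The tree *fits* $P$ if $PS_j\le\pi_jA$ for every $j$.

We reduce selection to deciding between two sets $\mathsf Y,\mathsf N$ of unit vectors in $\mathcal K$. Suppose there are vectors $u_\psi\in\mathcal K\otimes\mathcal W$, $w_\phi\in\mathcal W$ and $e_\psi,r_\phi\in\mathcal R$ such that, for all $\psi\in\mathsf Y$ and $\phi\in\mathsf N$,
$$1=\langle u_\psi|(\phi-\psi)\otimes w_\phi\rangle+\langle e_\psi|r_\phi\rangle,\qquad \|u_\psi\|\le W,\quad\|e_\psi\|\le0.01,\quad\|w_\phi\|,\|r_\phi\|\le1. \tag{1}$$

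> **Algorithm 1: Two-reflection test**
>
> **Require:** an oracle with $\psi=U|0\rangle$, the vectors $w_\phi,r_\phi$, and the bound $W$.
>
> 1. On $\mathbb C|\star\rangle\oplus((\mathbb C\oplus\mathcal K)\otimes\mathcal W)\oplus\mathcal R$, let $\Lambda$ project onto the closed span of the vectors $n_\phi=|\star\rangle+\frac1{10}(1,\phi)\otimes w_\phi+\frac1{10}r_\phi$ for $\phi\in\mathsf N$.
> 2. Let $\Pi$ project onto $\mathbb C|\star\rangle\oplus((1,\psi)\otimes\mathcal W)\oplus\mathcal R$.
> 3. Put $\vartheta=1/(100(W+1))$. Run phase estimation of $(2\Pi-I)(2\Lambda-I)$ on $|\star\rangle$ with precision $\vartheta/3$ and failure probability $0.01$.
> 4. Output $\mathsf N$ if the estimate has absolute value at most $\vartheta/2$, and $\mathsf Y$ otherwise.

**Lemma 1.** *Under (1), Algorithm 1 distinguishes $\mathsf Y$ from $\mathsf N$ with probability at least $0.9$, using $O(W+1)$ queries.*

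**Lemma 2.** *Fix an $(A,L)$-tree for $\mathcal F$, a threshold $\theta$ and $\epsilon\in(0,1]$. Let $\mathsf N$ consist of all $\phi$ with $\min_fP_\phi f\ge\theta$. Let $\mathsf Y$ consist of all $\psi$ such that the tree fits $P_\psi$ and $\min_fP_\psi f\le\theta-\epsilon$. Then (1) holds with $W=O(L^{5/2}\sqrt A/\epsilon)$.*

**Theorem 1 (Selection).** *Given an $(A,L)$-tree for $\mathcal F$ and $\epsilon\in[e^{-L},1]$, there is an algorithm with $L^{O(1)}\sqrt A/\epsilon$ queries and the following guarantee. If the tree fits $P$, then with probability at least $0.9$ it returns $\hat f\in\mathcal F$ with $P\hat f\le\min_fPf+\epsilon$.*

**Remark 1.** The vector $w_\phi$ is built from complex Gaussian noise on a random subtree that contains node $j$ with probability $\pi_j$. The imaginary part of the noise records the means of the increments as phases. The real part reweights a Poisson number of samples. When the two parts have equal variance, inserting a node can be charged entirely to $u_\psi$. One vector $w_\phi$ then serves every path of the tree.

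## 5 Quantum Agnostic Learning of VC Classes

The learner splits the problem at a scale $\tau$. Hypotheses within distance $\tau$ of each other can be compared with $\tilde O(\tau/\epsilon^2)$ classical samples. All coarser scales are handled by one call to Theorem 1. The next lemma supplies the tree.

**Lemma 3.** *Let $G\subseteq\mathcal H$ have $M$ elements, let $Q$ be a distribution on $\mathcal X$, and let $w:G\to[0,1]$ have total mass at most $1$. There is a rooted tree on $G$, with labels $n_j\in[1,M]$ and $n_{\rm root}=1$, whose increments $v_{\rm root}=\ell_{\rm root}$ and $v_j=\ell_j-\ell_{j^-}$ satisfy the following.*

- *(a) Labels strictly increase away from the root and take $O(\log 2M)$ values.*
- *(b) $Q\{x:j(x)\ne j^-(x)\}=O(n_j^{-1/d})$ for every non-root $j$.*
- *(c) $\sum_{j:n_j=n}v_j(\omega)^2=O(n^{1-1/d}\log2M)$ for all $n$ and $\omega$.*
- *(d) $\sum_{i\succeq j}(w(i)+1/n_i)=O(\log(2M)/n_j)$ for all $j$.*

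Set $\alpha=0$ for $d=1$, $\alpha=1/4$ for $d=2$, and $\alpha=(d-2)/2$ for $d\ge3$. Put
$$\tau=\epsilon^{2/(2+\alpha)},\qquad A=\tau^{-\alpha}.$$

> **Algorithm 2: Agnostic learner**
>
> **Require:** an oracle for $P$, the class $\mathcal H$, and the accuracy $\epsilon$.
>
> 1. Measure $\tilde O(\tau/\epsilon^2)$ copies of $U|0\rangle$. Let $\hat P$ be the empirical distribution.
> 2. Let $G$ be a maximal subset of $\mathcal H$ with $\hat P(g\ne g')>\tau$ for all distinct $g,g'\in G$.
> 3. For each $g\in G$, let $h_g$ minimize $\hat P\ell_h$ among $h\in\mathcal H$ with $\hat P(h\ne g)\le\tau$. Put $f_g=\ell_g+\hat P(\ell_{h_g}-\ell_g)$.
> 4. Build the $(\tilde O(A),\tilde O(1))$-tree for $\{f_g\}$ described in Appendix C.
> 5. Apply Theorem 1 with accuracy $\epsilon/2$. If it returns $f_g$, output $h_g$.

**Theorem 2 (Upper bound).** *Algorithm 2 is a proper agnostic learner for every class of VC dimension at most $d$. It makes $\tilde O(\epsilon^{-2d/(d+2)})$ queries if $d\ge3$, $\tilde O(\epsilon^{-10/9})$ queries if $d=2$, and $\tilde O(1/\epsilon)$ queries if $d=1$.*

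**Remark 2.** For $d\ge3$, the exponent balances the classical cost $\tau/\epsilon^2$ against the quantum cost $\tau^{(2-d)/4}/\epsilon$. Equivalently, $T$ queries give excess error $\tilde O(T^{-1/2-1/d})$, whereas $T$ examples give $\Theta(T^{-1/2})$.

## 6 A Matching Lower Bound

For a prime $q$ and $a\in\mathbb F_q^d$, define $h_a$ on $\mathbb F_q^d\times\mathbb F_q$ by $h_a(u,b)=1$ if $u\cdot a=b$, and $h_a(u,b)=-1$ otherwise. We start from uniformly random labels and plant a weak correlation with one $h_a$. We then show that the compressed state of the planted run is close to that of the unplanted run multiplied by a truncated square-root likelihood ratio. The truncation matters only for hypotheses that the recorded samples already favor, and a potential function shows that there are few of these.

**Theorem 3 (Lower bound).** *For every $d\ge1$, $Q_d(\epsilon)=\Omega(1/\epsilon)$. For every $d\ge3$,*
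$$Q_d(\epsilon)=\Omega\!\left(\epsilon^{-2d/(d+2)}/\log^2(1/\epsilon)\right).$$
*Both bounds hold for improper learners and for oracles without an auxiliary register.*

**Remark 3.** Theorems 2 and 3 give $Q_d(\epsilon)=\tilde\Theta(\epsilon^{-2d/(d+2)})$ for all $d\ge3$. In particular, there is no $c>0$ such that $Q_d(\epsilon)\le C(d)\,\epsilon^{-2+c}$ for all $d$, however fast $C(d)$ grows.

## 7 Conclusions

A reversible data source gives a polynomial advantage in agnostic learning for every fixed VC dimension. We determined the optimal exponent for every $d\ne2$. The case $d=2$ remains between $1$ and $10/9$. Our bounds concern queries only: the learner is not claimed to be time-efficient, and we have not optimized the logarithmic factors or the constants that depend on $d$.

## A Useful Lemmas

**Lemma 4** [Haussler, 1995]**.** *Let $\mathcal H$ have VC dimension at most $d$, and let $Q$ be any distribution. A subset of $\mathcal H$ with pairwise distances $Q(h\ne h')\ge\delta$, where $0<\delta\le1$, has at most $e(d+1)(2e/\delta)^d$ elements. Hence any $n\ge2$ hypotheses contain a pair at distance $O(n^{-1/d})$.*

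**Lemma 5** ([Assouad, 1983] and Sauer's lemma)**.** *The dual of such a class has VC dimension less than $2^{d+1}$. Hence $M$ hypotheses partition $\mathcal X$ into at most $(M+1)^{2^{d+1}}$ cells on which all of them are constant.*

**Lemma 6** (Relative deviations; a consequence of [Boucheron et al., 2005, Theorem 5.1])**.** *Suppose a family of sets has at most $\Gamma$ traces on any $2n$ points. Let $\hat P$ be the empirical distribution of $n$ samples from $P$. With probability at least $0.95$, every set $B$ in the family satisfies*
$$|P(B)-\hat P(B)|\le\sqrt{\kappa\hat P(B)}+\kappa,\qquad\kappa=O(\log(2\Gamma)/n).$$
*In particular, $P(B)\le2\hat P(B)+3\kappa$ and $\hat P(B)\le2P(B)+3\kappa$.*

## B Omitted Proofs of Section 4

**Proof of Lemma 1.** The projector $\Lambda$ does not depend on the oracle. The reflection $2\Pi-I$ is a fixed reflection conjugated by $1\oplus U$, so it costs two queries. Let $R=(2\Pi-I)(2\Lambda-I)$.

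If $\psi\in\mathsf N$, then $R$ fixes $n_\psi$. Since $\|n_\psi\|^2\le1.03$, the state $|\star\rangle$ has weight at least $0.97$ on phase $0$.

If $\psi\in\mathsf Y$, let $\hat u=(-(\langle\psi|\otimes I)u_\psi,\ u_\psi)$. For all $\phi$ and $w$ we have $\langle\hat u|(1,\phi)\otimes w\rangle=\langle u_\psi|(\phi-\psi)\otimes w\rangle$. In particular $\Pi\hat u=0$. Put $x=|\star\rangle-10\hat u-10e_\psi$, so that $\|x\|\le15(W+1)$. By (1), $\Lambda x=0$. Therefore
$$|\star\rangle-10e_\psi=\Pi x=\tfrac12(I-R)x .$$
The projection of $|\star\rangle$ onto phases in $[-\vartheta,\vartheta]$ thus has norm at most $\vartheta\|x\|/2+0.1\le0.2$. Phase estimation separates the two cases with $O(1/\vartheta)$ uses of $R$. ∎

**Proof of Lemma 2.** Put $s=4L/\epsilon$ and $k=50s\sqrt{L^3A}$.

*Step 1: a kernel.* For $\zeta:\Omega\to\mathbb C$ with $\operatorname{Re}\zeta\ge0$ everywhere, define the unit vector
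$$|\zeta;\phi\rangle=e^{-P_\phi\zeta}\bigoplus_{n\ge0}\frac{(\sqrt{2\operatorname{Re}\zeta}\;\phi)^{\otimes n}}{\sqrt{n!}} .$$
For all other $\zeta$ set $|\zeta;\phi\rangle=0$. Let $K(\zeta)=\langle\zeta;\psi|\zeta;\phi\rangle$, regarded as a kernel in $(\psi,\phi)$. When $\operatorname{Re}\zeta\ge0$,
$$K(\zeta)=\exp\big(\langle\psi|\zeta+\bar\zeta|\phi\rangle-P_\phi\zeta-P_\psi\bar\zeta\big). \tag{2}$$
If a random function $\zeta$ and an event $B$ do not depend on $(\psi,\phi)$, then factoring through $L^2$ of the probability space gives
$$\gamma_2\big(\mathbb E[\mathbb 1_BK(\zeta)]\big)\le\Pr[B]. \tag{3}$$

*Step 2: a random function.* Independently for each node $j$, draw the following two variables.

- A complex vector $z_j$, of the same dimension as $v_j$, whose real and imaginary coordinates are independent $N(0,s^2)$.
- A number $\rho_j\in[0,1]$. It is zero with probability $1-p_j$, where $p_j=\pi_j/\pi_{j^-}$ and $p_{\rm root}=1$. Given that it is nonzero, it equals $1$ with probability $1-1/L$ and is otherwise uniform on $(0,1)$.

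Define
$$\xi_j=z_j\cdot v_j+\sum_{i:\,i^-=j}\rho_i\xi_i,\qquad\zeta=k+\rho_{\rm root}\,\xi_{\rm root}.$$
The law of $\xi_j$ is invariant under multiplication by complex numbers of modulus one. Also $\mathbb E|\xi_j(\omega)|^2\le2s^2S_j(\omega)$.

Let $O_j$ be the event that $\rho_i=1$ for all $i\preceq j$. Let $F_j$ be the event that $\rho_i=1$ for all strict ancestors $i$ of $j$ and that $0<\rho_j<1$. Since $(1-1/L)^L\ge1/4$,
$$\Pr[O_j]\ge\pi_j/4,\qquad\Pr[F_j]\ge\pi_j/(4L).$$
Let $\zeta_j$ be the value of $\zeta$ after setting $\rho_j=0$ and setting $\rho_i=1$ for the strict ancestors of $j$. Then $\zeta_j$, $\xi_j$ and $(\rho_i)_{i\preceq j}$ are independent. Whenever the strict ancestors have $\rho_i=1$, we have $\zeta=\zeta_j+\rho_j\xi_j$.

*Step 3: positivity.* Let $G_j$ be the event that $\|\zeta_j-k\|_\infty\le k/2$ and $\|\xi_j\|_\infty\le k/2$. We claim that
$$\Pr[G_j^c]\le10e^{-8L}. \tag{4}$$

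Fix $\omega$. Define $V_j=|v_j(\omega)|^2+\sum_{i:i^-=j}\mathbb 1[\rho_i>0]V_i$, and let $\nu=1/(eLA)$. We show by induction on the height $m$ of $j$ that
$$\log\mathbb Ee^{\nu V_j}\le\nu(1+1/L)^mS_j(\omega)\le1/L .$$
The second inequality follows from (T3) and $m\le L$. For the first, let $x_i=\log\mathbb Ee^{\nu V_i}\le1/L$ for a child $i$. This child contributes
$$\log\big(1+p_i(e^{x_i}-1)\big)\le p_i(1+1/L)x_i .$$
Summing over children and using $S_j=|v_j|^2+\sum_ip_iS_i$ completes the induction. Hence $\Pr[V_{\rm root}>10eL^2A]\le2e^{-10L}$.

Now condition on $O_j$, which does not change the law of $(\zeta_j,\xi_j)$. The last probability becomes at most $8e^{-10L}/\pi_j$. Given all the $\rho_i$, both $\zeta_j(\omega)-k$ and $\xi_j(\omega)$ are circular Gaussians with variance at most $s^2V_{\rm root}$ per real coordinate. If $V_{\rm root}\le10eL^2A$, each exceeds $k/2$ in modulus with probability at most $\exp(-k^2/(80es^2L^2A))\le e^{-10L}$. A union bound over the at most $e^L$ values in (T1) proves (4).

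*Step 4: inserting one node.* On $G_j$, formula (2) applies to $\zeta_j+z\xi_j$ for all $|z|\le1$. It gives
$$K(\zeta_j+z\xi_j)=K(\zeta_j)\,e^{za+\bar zb},\qquad a=\langle\psi|\xi_j|\phi\rangle-P_\phi\xi_j,\quad b=\langle\xi_j\psi|\phi-\psi\rangle .$$
Let $B(z)=\mathbb E[\mathbb 1_{G_j}K(\zeta_j+z\xi_j)]$. By rotation invariance, $B(z)$ depends only on $|z|$. Its angular derivative at $r\in(0,1)$ therefore vanishes, that is,
$$\mathbb E[\mathbb 1_{G_j}(a-b)K(\zeta_j+r\xi_j)]=0 .$$
The radial derivative has the factor $a+b$ in place of $a-b$, so it equals
$$B'(r)=2\,\mathbb E\big[\mathbb 1_{G_j}\langle\xi_j\psi|\phi-\psi\rangle\,K(\zeta_j+r\xi_j)\big]. \tag{5}$$
Differentiation under the expectation is valid because $a$, $b$ and $K$ are bounded on $G_j$.

Let $K_j=\mathbb E[K(\zeta)\mid O_j]$. For a non-root $j$, we have $K_j=\mathbb EK(\zeta_j+\xi_j)$ and $K_{j^-}=\mathbb EK(\zeta_j+\rho_j\xi_j)$, and we put $\chi_j(r)=\Pr[\rho_j\le r]$. For the root, put $K_{j^-}=K(k)$ and $\chi_j\equiv1$. In both cases (3) and (4) give
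$$K_j-K_{j^-}=\int_0^1\chi_j(r)B'(r)\,dr+E_j,\qquad\gamma_2(E_j)\le20e^{-8L}.$$

Given $F_j$, the variable $\rho_j$ is uniform. By (5), the integral therefore equals $\langle u_{\psi,j}|(\phi-\psi)\otimes w'_\phi\rangle$, where
$$w'_\phi=|\zeta;\phi\rangle,\qquad u_{\psi,j}=\frac{2\cdot\mathbb 1_{F_j\cap G_j}\,\chi_j(\rho_j)}{\Pr[F_j]}\;\xi_j\psi\otimes|\zeta;\psi\rangle$$
are regarded as vectors in $L^2$ of the probability space. The vector $w'_\phi$ has norm at most $1$ and is the same for all $j$. Since $\xi_j$ is independent of $F_j$ and the tree fits $P_\psi$,
$$\|u_{\psi,j}\|^2\le\frac{4\,\mathbb E\,P_\psi|\xi_j|^2}{\Pr[F_j]}\le\frac{32Ls^2P_\psi S_j}{\pi_j}\le32Ls^2A .$$

The constant part is handled directly. By (2),
$$K(k)-1=2k\int_0^1\langle\psi|\phi-\psi\rangle K(rk)\,dr=\langle u''_\psi|(\phi-\psi)\otimes w''_\phi\rangle ,$$
where $w''_\phi$ is the map $r\mapsto|rk;\phi\rangle$, of norm $1$, and $\|u''_\psi\|=2k$.

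*Step 5: the end of the path.* Partition $\mathsf Y$ into sets $\mathsf Y_f$ on which $P_\psi f\le\theta-\epsilon$, and fix $f$. Let $c=(c_j)_{j\preceq j(f)}$ be its coefficients from (T2), and let $\Delta=(P_\phi v_j-P_\psi v_j)_{j\preceq j(f)}$.

Given $O_{j(f)}$, write $\zeta=\zeta'+i\sum_{j\preceq j(f)}t_j\cdot v_j$, where the vectors $t_j=\operatorname{Im}z_j$ are independent of $\zeta'$. Then $K(\zeta)=K(\zeta')e^{-it\cdot\Delta}$, and so
$$K_{j(f)}=e^{-s^2|\Delta|^2/2}\;\mathbb E[K(\zeta')\mid O_{j(f)}].$$
The last factor has $\gamma_2\le1$ by (3). Put $\delta=\epsilon/L$. Since $c\cdot\Delta=P_\phi f-P_\psi f$,
$$e^{-s^2|\Delta|^2/2}=e^{-s^2|\Delta-\delta c|^2/2}\cdot e^{-s^2\delta(P_\phi f-\theta)}\cdot e^{-s^2\delta(\theta-\epsilon-P_\psi f)}\cdot e^{-s^2\delta\epsilon+s^2\delta^2|c|^2/2}.$$
The first factor is $\mathbb Ee^{it\cdot(\Delta-\delta c)}$, an average of unimodular rank-one kernels, so it has $\gamma_2\le1$. The next two are at most $1$ on $\mathsf Y_f\times\mathsf N$, and each depends on one argument only. The last is at most $e^{-s^2\epsilon^2/(2L)}=e^{-8L}$. Hence $\gamma_2(K_{j(f)})\le e^{-8L}$ on $\mathsf Y_f\times\mathsf N$.

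*Step 6: conclusion.* For $\psi\in\mathsf Y_f$, telescope:
$$1=-(K(k)-1)-\sum_{j\preceq j(f)}(K_j-K_{j^-})+K_{j(f)} .$$
Take $w_\phi=(w'_\phi\oplus w''_\phi)/\sqrt2$ and $u_\psi=-\sqrt2\,\big((\sum_{j\preceq j(f)}u_{\psi,j})\oplus u''_\psi\big)$. Then
$$\|u_\psi\|=O\big(k+Ls\sqrt{LA}\big)=O\big(L^{5/2}\sqrt A/\epsilon\big).$$
Summing over the at most $e^L$ sets $\mathsf Y_f$, the remaining kernel has $\gamma_2$ at most $(20L+1)e^{-7L}<0.01$. This gives (1). ∎

**Proof of Theorem 1.** The tree is also an $(A,L)$-tree for every subset of $\mathcal F$. Apply Lemmas 1 and 2 with gap $\epsilon'=\epsilon/(4L)$. Binary search over $\theta$ then estimates the minimum of $Pf$ on any subset to within $\epsilon'$, using $O(L)$ tests.

Split $\mathcal F$ in half, keep the half with the smaller estimate, and repeat. There are at most $2L$ rounds, and each loses at most $2\epsilon'$. Majority votes over $O(\log L)$ repetitions make all $O(L^2)$ tests correct with probability at least $0.9$. ∎

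## C Omitted Proofs of Section 5

**Proof of Lemma 3.** Start with $M$ isolated roots. In a stage with $n\ge2$ roots, we choose $\lceil n/4\rceil$ disjoint pairs of roots. In each pair, one member $j$ becomes a child of the other and receives the label $n_j=n$. There are $O(\log2M)$ stages, which gives (a).

The *load* of a current root is the $w$-mass of its subtree plus the sum of $1/n_i$ over the labeled nodes of that subtree. Each stage adds at most $1$ to the total load, so the total is always at most some $D=O(\log2M)$. We pair only roots whose load at the start of the stage is at most $4D/n$. A subtree never changes after its top node is labeled, which gives (d). Fewer than $n/4$ roots are excluded. Thus, before each choice, at least $n-3(\lceil n/4\rceil-1)\ge\max\{2,n/4\}$ eligible roots remain.

At the start of a stage, give mass $1$ to each of the $m$ cells of Lemma 5. Let $Q'$ denote the current masses, normalized. By Lemma 4, we can choose an eligible pair at distance $O(n^{-1/d})$ under $(Q+Q')/2$, which gives (b). Then double the mass of each cell on which the pair disagrees.

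Each choice multiplies the total mass by $1+O(n^{-1/d})$. The stage therefore ends with total mass at most $m\exp(O(n^{1-1/d}))$. A cell that separates $t$ chosen pairs has mass $2^t$, so $t=O(n^{1-1/d}+\log m)$. This gives (c). ∎

**Proof of Theorem 2.**

*Step 1: reduction to selection.* Apply Lemma 6 to the sets $\{\ell_h=1,\ell_g=0\}$ and $\{h\ne g\}$, for $h,g\in\mathcal H$. By Sauer's lemma, $\tilde O(\tau/\epsilon^2)$ samples make $\kappa\le\epsilon^2/(256\tau)$. Since $\tau\ge\epsilon$, with probability at least $0.95$ all $h,g$ satisfy
$$P(h\ne g)\le2\hat P(h\ne g)+\tau,\qquad \hat P(h\ne g)\le\tau\ \Rightarrow\ |(P-\hat P)(\ell_h-\ell_g)|\le\epsilon/4 .$$
Assume this event. Then $P\ell_{h_g}\le Pf_g+\epsilon/4$ for every $g\in G$. By maximality, some $g\in G$ is within empirical distance $\tau$ of an optimal $h^*$. For this $g$,
$$Pf_g\le P\ell_g+\hat P(\ell_{h^*}-\ell_g)\le P\ell_{h^*}+\epsilon/4 .$$
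Selection with accuracy $\epsilon/2$ therefore gives excess error at most $\epsilon$.

By Lemma 4, $M=|G|=O(\tau^{-d})$. Apply Lemma 3 to $G$ with the marginal of $\hat P$ and $w=0$. Since $\tau=O(n_j^{-1/d})$,
$$Pv_j^2\lesssim n_j^{-1/d}. \tag{6}$$

It remains to build a tree with $S_j\lesssim A$ and $PS_j\lesssim\pi_jA$ for all $j$. Theorem 1 then bounds the total number of queries by
$$\tilde O\big(\tau/\epsilon^2+\sqrt A/\epsilon\big)=\tilde O\big(\epsilon^{-(2+2\alpha)/(2+\alpha)}\big),$$
which is the claimed bound in each case.

All functions used below depend only on $y$ and $(g(x))_{g\in G}$, and all rates are at least $\epsilon^{O(1)}$. So (T1) holds with $L=\tilde O(1)$, by (a) and Lemma 5. For the tree of Lemma 3, (T2) follows from $\ell_g=\sum_{j\preceq g}v_j$.

*Step 2: the cases $d\ne3$.* For $d=1$, take $\pi_j=1$. Then (a) and (c) give $S_j\lesssim1$.

Otherwise put $n_*=A^{d/(d-1)}$ and
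$$\pi_j=\min\{1,(n_*/n_j)^\gamma\},$$
where $\gamma=1-1/d$ for $d\ge4$ and $\gamma=5/6$ for $d=2$. In both cases $\gamma\ge1-1/d$.

If $\pi_j=1$, then (a) and (c) give $S_j\le\sum_i\pi_iv_i^2\lesssim n_*^{1-1/d}=A$. This implies both conditions. If $\pi_j<1$, then (d) and (6) give
$$S_j\le\sum_{i\succeq j}\Big(\frac{n_j}{n_i}\Big)^\gamma\lesssim\Big(\frac M{n_j}\Big)^{1-\gamma},\qquad PS_j\lesssim\sum_{i\succeq j}\Big(\frac{n_j}{n_i}\Big)^\gamma n_i^{-1/d}\lesssim n_j^{-1/d}. \tag{7}$$
As $n_*<n_j\le M$, it suffices that
$$(M/n_*)^{1-\gamma}\lesssim A\qquad\text{and}\qquad M^{\gamma-1/d}\lesssim An_*^\gamma .$$

- For $d\ge4$, the first condition follows from $d(d-2)\ge2(d-1)$. The second follows from $\tau^{-(d-2)}=A^2$.
- For $d=2$, we have $M\lesssim A^8$ and $n_*=A^2$. The conditions follow from $(A^6)^{1/6}=A$ and $A^{8/3}=A\cdot A^{5/3}$.

*Step 3: the case $d=3$.* Here $\tau=A^{-2}$ and $M\lesssim A^6$. The pointwise bound in (7) is too weak near the top of the tree, so we modify the tree.

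*Groups.* Call $j$ *high* if $n_j\le A^{5/2}$, and *low* otherwise. Give node $i$ the weight $1/n_i$. By (d), a subtree rooted at a low node has weight $\lesssim A^{-5/2}$.

For each high node $p$, greedily pack the subtrees of its low children into *groups* of weight $\lesssim A^{-5/2}$, so that all but at most one have weight at least $A^{-5/2}$. Create at least one group for $p$, possibly empty. For a high $j$, the number of groups belonging to nodes $p\succeq j$ is at most
$$A^{5/2}\sum_{i\succeq j}1/n_i\lesssim A^{5/2}/n_j. \tag{8}$$

The new tree has a root carrying all $v_j$ with $n_j\le A^{3/2}$. Its children are the groups $a$, each with rate $\pi_a=1/A$. A group of $p$ carries copies of the $v_j$ with $j\preceq p$ and $n_j>A^{3/2}$. The low subtrees of the group hang below it, with rates
$$\pi_i=\min\{1/A,\ An_i^{-2/3}\}.$$

Put $\lambda_i=A\pi_i\le A^2n_i^{-2/3}$ and $T_a=\sum_{i\in a}\lambda_iv_i^2$. The weight bound on groups, together with (6) and (c), gives
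$$\sum_{i\in a}\lambda_i\lesssim A^{3/2},\qquad PT_a\lesssim A^{-1/2},\qquad\sum_a\pi_aT_a\lesssim A. \tag{9}$$
The set $R_a=\{T_a>A\}$ depends only on $x$. By Markov's inequality, $P(R_a)\lesssim A^{-3/2}$.

*Correction on $R_a$.* Draw $\tilde O(1/\tau)$ fresh samples, which is within the budget because $\tau\ge\epsilon$. Let $\hat P'$ be their empirical distribution. With probability at least $0.95$, Lemma 6 holds with $\kappa\le\tau$ for all the sets $R_a$ and $R_a\cap\{h\ne h'\}$.

For each nonempty group $a$, apply Lemma 3 to the hypotheses $\{i,i^-:i\in a\}$, where parents refer to the original tree. Use $Q=\hat P'(\cdot\mid R_a)$, or any $Q$ if $\hat P'(R_a)=0$. Let $w(h)$ be proportional to the sum of $\lambda_i$ over $i\in a$ with $h\in\{i,i^-\}$, normalized to total mass $1$. Denote the resulting increments and labels by $v'_e$ and $n'_e$.

Write $\ell_h=t_h+r_h$, where $t_h$ is the sum of those increments on the path to $h$ that have $n'_e\le A^{3/2}$. Then $r_h$ is a difference of two losses, and $r_h^2$ is at most the sum of $(v'_e)^2$ over the rest of the path. Parts (a)–(d) give
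$$\sum_{e:\,n'_e\le A^{3/2}}(v'_e)^2\lesssim A,\qquad\sum_hw(h)r_h^2\lesssim\sum_{e:\,n'_e>A^{3/2}}\frac{(v'_e)^2}{n'_e}\lesssim A^{-1/2},$$
$$P(\mathbb 1_{R_a}r_h^2)\lesssim\hat P'(R_a)A^{-1/2}+\tau\lesssim A^{-2}.$$

Let the node $a$ also carry the functions $\mathbb 1_{R_a}v'_e$ with $n'_e\le A^{3/2}$. Let each low node $i\in a$ carry
$$\tilde v_i=\mathbb 1_{R_a^c}\,v_i+\mathbb 1_{R_a}(r_i-r_{i^-}).$$
The difference $v_i-\tilde v_i=\mathbb 1_{R_a}(t_i-t_{i^-})$ is a signed sum of $O(\log2M)$ functions carried by $a$. So (T2) holds with $L=\tilde O(1)$, where a high hypothesis is assigned to one of its groups. The bounds above and (9) also give
$$|\tilde v_i|\le2,\qquad P\tilde v_i^2\lesssim n_i^{-1/3},\qquad\sum_{i\in a}\lambda_i\tilde v_i^2\lesssim T_a\mathbb 1_{R_a^c}+A\,\mathbb 1_{R_a}=\min\{T_a,A\}.$$

*Verification.* There are four kinds of node.

- For a group $a$, we have $S_a\lesssim\min\{T_a,A\}+\sum_{\text{copies}}v_j^2$. There are $O(\log 2M)$ copies, so $S_a\lesssim A$. By (6) and (9), $PS_a\lesssim A^{-1/2}\le\pi_aA$.
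- For a low $j\in a$ with $\pi_j=1/A$, we have $S_j\le S_a$, and the same bounds apply.
- For a low $j$ with $\pi_j<1/A$, we have $n_j>A^3$. The computation (7) with $\gamma=2/3$ gives $S_j\lesssim(M/A^3)^{1/3}\lesssim A$. It also gives $PS_j\lesssim n_j^{-1/3}\lesssim A^2n_j^{-2/3}=\pi_jA$.
- For the root, (c), (8) and (9) give
$$S_{\rm root}\lesssim\sum_{n_j\le A^{3/2}}v_j^2+\sum_a\pi_aT_a+\sum_{A^{3/2}<n_j\le A^{5/2}}\frac{A^{3/2}}{n_j}v_j^2\lesssim A .$$

In every case, the total failure probability is at most $0.05+0.05+0.1<1/3$. ∎

## D Omitted Proofs of Section 6

**Proof of Theorem 3.** For the first bound, take a single point whose label is $+1$ with probability $1/2\pm\epsilon$. A learner must identify the sign. The two rotations preparing these distributions differ by $O(\epsilon)$ in operator norm, so $\Omega(1/\epsilon)$ queries are needed. From now on let $d\ge3$.

*Step 1: the instance.* Choose a prime $q\in[\epsilon^{-4/(d+2)},2\epsilon^{-4/(d+2)}]$, and let $M=q^d$.

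The class $\{h_a\}$ of Section 6 has VC dimension at most $d$. Indeed, among any $d+1$ points $(u_i,b_i)$, some $u_i$ is a linear combination of the others. If the equations $u_i\cdot a=b_i$ have a common solution, that equation is implied by the others. So the points are not shattered.

Let $\chi_a(u,b)=q\,\mathbb 1[u\cdot a=b]-1$. Under the uniform distribution, the events $\{u\cdot a=b\}$ are pairwise independent with probability $1/q$. Hence the $\chi_a$ are orthogonal, with squared norm $q-1$.

Let $P_\circ$ be uniform on $\Omega_\circ=\mathbb F_q^{d+1}\times\{\pm1\}$, and set
$$P_a=r_aP_\circ,\qquad r_a(x,y)=1+\beta y\chi_a(x),\qquad\beta=16\epsilon,\quad\eta=\beta\sqrt q,\quad\lambda=100\log M .$$
The functions $r_a-1$ are orthogonal in $L^2(P_\circ)$, with norm at most $\eta$. Since $d\ge3$, for small $\epsilon$ we have $\lambda\beta q\le1/2$. Moreover, $\eta^{-2}\le\sqrt M$ and $\eta^{-2}=\Theta(\epsilon^{-2d/(d+2)})$. It suffices to rule out learners with $T\le(\lambda\eta)^{-2}$ queries.

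Extend the class to $[N]\times\mathbb F_q^{d+1}$ by ignoring the first coordinate, where $N$ will be large. A list $z=((x_i,y_i))_{i\le N}$ defines the state $N^{-1/2}\sum_i|i,x_i,y_i\rangle$. An oracle for this state, and its inverse, each cost one standard quantum query to the list. We compare the runs with $z\sim P_\circ^N$ and $z\sim P_a^N$.

*Step 2: compression.* Purify each list entry as $|\sqrt{P_a}\rangle=\sum_\omega\sqrt{P_a(\omega)}|\omega\rangle$, and adjoin a basis vector $|\bot\rangle$. Let
$$b_a=|\bot\rangle-|\sqrt{P_a}\rangle,\qquad W_a=I-b_ab_a^\dagger .$$
The reflection $W_a$ exchanges $|\bot\rangle$ and $|\sqrt{P_a}\rangle$. Conjugating all entries by it leaves the algorithm's reduced state unchanged.

After this conjugation, the list register holds a *database* $D\in(\Omega_\circ\cup\{\bot\})^N$, initially $\bot^N$. Each query becomes $W_aOW_a$. Here $W_a$ acts on the queried entry, and $O$ is the standard query, extended by the identity on $\bot$. The same definitions apply with $\circ$ in place of $a$.

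Every operation other than the $2T$ reflections is the same in all runs and commutes with every function of $D$. Let $\psi^a_t$ and $\psi^\circ_t$ be the joint states at step $t$.

To analyze one reflection, fix a basis state of the algorithm and all database entries except the queried one. This defines a *block*, spanned by a database $D$ with $\bot$ in that entry and the databases $D^\omega$ with $\omega$ there. The reflections and all functions of the database preserve blocks.

*Step 3: few likelihood ratios move.* Define
$$Z_a(D)=\sum_{i:D_i\ne\bot}\log r_a(D_i),\qquad g(t)=\frac{\cosh\lambda t}{M+\cosh\lambda t},\qquad\Phi(D)=1+\sum_ag(Z_a(D)).$$
We have $0<g<1$, $|g'|\le\lambda g$, $|g''|\le3\lambda^2g$ and $\Phi(\bot^N)\le2$. Call $a$ *bad* for $D$ if $|Z_a(D)|\ge0.01$. Then $g(Z_a(D))\ge1/3$, so at most $3\Phi(D)$ indices are bad. We claim that, at every step,
$$\|\sqrt\Phi\,\psi^\circ_t\|=O(1/(\lambda\eta)). \tag{10}$$

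Since $\lambda|\log r_a|\le1$, each $g(Z_a)$ changes by a factor of at most $e$ between $D$ and $D^\omega$. The same is then true of $\Phi$. Taylor's theorem gives
$$\Phi(D^\omega)-\Phi(D)=\sum_ag'(Z_a(D))(r_a(\omega)-1)+O\Big(\lambda^2\sum_ag(Z_a(D))(r_a(\omega)-1)^2\Big).$$
By orthogonality, the first sum has $L^2(P_\circ)$ norm at most $\lambda\eta\sqrt{\Phi(D)}$. For the second, use $\chi_a^2=(q-1)+(q-2)\chi_a$ and orthogonality again. Its norm is
$$O\big(\lambda^2\eta^2\Phi(D)+\lambda^2\beta q\,\eta\sqrt{\Phi(D)}\big).$$
Dividing by $\sqrt{\Phi(D)}$ and using $\lambda\beta q\le1$, we obtain
$$\big\|\sqrt{\Phi(D^{\omega})}-\sqrt{\Phi(D)}\big\|_{L^2(P_\circ)}=O\big(\lambda\eta+\lambda^2\eta^2\sqrt{\Phi(D)}\big).$$

The left side equals $\|(\sqrt\Phi-\sqrt{\Phi(D)})b_\circ\|$. The commutator $[\sqrt\Phi,W_\circ]$ has norm at most $2\sqrt2$ times this on the block. Summing squares over blocks, every unit vector $\psi$ satisfies
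$$\|\sqrt\Phi\,W_\circ\psi\|\le(1+O(\lambda^2\eta^2))\,\|\sqrt\Phi\,\psi\|+O(\lambda\eta).$$
Iterating at most $2T\le2(\lambda\eta)^{-2}$ times proves (10).

*Step 4: comparing the runs.* Let $F_a(D)=\min\{2,e^{Z_a(D)/2}\}$. In a block, write $F_\bot=F_a(D)$ and $F(\omega)=F_a(D^\omega)$. Expanding the two reflections gives
$$W_aF_a-F_aW_\circ=b_a\,\sigma_a^\dagger+\sigma'_a\,b_\circ^\dagger,\qquad\sigma_a=(F\sqrt{r_a}-F_\bot)\sqrt{P_\circ},\quad\sigma'_a=(F_\bot\sqrt{r_a}-F)\sqrt{P_\circ}.$$
The ratio $F/F_\bot$ always lies between $1$ and $\sqrt{r_a}$, so $\|\sigma_a\|,\|\sigma'_a\|\le2\eta$. If $a$ is not bad for $D$, then $F=F_\bot\sqrt{r_a}$. In that case $\sigma'_a=0$, and the vectors $\sigma_a=F_\bot(r_a-1)\sqrt{P_\circ}$ are mutually orthogonal.

Use Bessel's inequality for the indices that are not bad, and the norm bounds for the at most $3\Phi(D)$ bad ones. Summing over blocks, every $\psi$ satisfies
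$$\sum_a\|(W_aF_a-F_aW_\circ)\psi\|^2=O(\eta^2)\,\|\sqrt\Phi\,\psi\|^2 .$$

Initially $\psi^a=F_a\psi^\circ$. Let $a$ be uniform. By the triangle inequality over the $2T$ reflections and (10), the final states satisfy
$$\big(\mathbb E_a\|\psi^a-F_a\psi^\circ\|^2\big)^{1/2}=O\Big(\frac{T}{\lambda\sqrt M}\Big)=O(\lambda^{-3}).$$
Also $|F_a-1|\le0.006$ unless $a$ is bad, and $|F_a-1|\le1$ always. Hence
$$\mathbb E_a\|(F_a-I)\psi^\circ\|^2\le0.006^2+3\|\sqrt\Phi\,\psi^\circ\|^2/M=0.006^2+o(1).$$
For small $\epsilon$ and every $N$, the output distributions under $P_a^N$ and $P_\circ^N$ are therefore within total variation distance $0.01$, on average over $a$.

*Step 5: a learner would reveal $a$.* For any classifier $h$ on the extended domain, let $\operatorname{err}_z(h)$ be its error on the list, and let $\bar h(x)=\frac1N\sum_ih(i,x)$. For fixed $h$ and $z\sim P_a^N$, the mean of $\operatorname{err}_z(h)$ is
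$$m_a(h)=\tfrac12-8\epsilon\langle\chi_a,\bar h\rangle .$$
By Hoeffding's inequality, $|\operatorname{err}_z(h)-m_a(h)|>\epsilon$ with probability at most $2e^{-2N\epsilon^2}$.

We extend this to the learner's output $\hat h$ by counting dimensions, as in [Farhi et al., 1999]. The final state on input $z$ is a polynomial of degree at most $T$ in the indicators $\mathbb 1[z_i=\omega]$. It therefore lies in a fixed subspace of dimension at most $(N|\Omega_\circ|+1)^T$. Let $\Pi_0$ project onto this subspace, and let $(E_h)$ be the output measurement. Then $\Pr[\hat h=h\mid z]\le\operatorname{tr}(\Pi_0E_h)$, and so
$$\Pr\big[|\operatorname{err}_z(\hat h)-m_a(\hat h)|>\epsilon\big]\le2(N|\Omega_\circ|+1)^Te^{-2N\epsilon^2}.$$
This tends to $0$ as $N\to\infty$.

Since $\langle\chi_a,h_a\rangle=2(q-1)/q\ge1$, we have $m_a(h_a)\le\frac12-8\epsilon$. For large $N$, the learning guarantee gives $m_a(\hat h)\le m_a(h_a)+3\epsilon$ with probability at least $0.6$ under $P_a^N$. On this event $\langle\chi_a,\bar{\hat h}\rangle\ge1/2$.

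By Bessel's inequality, any one classifier satisfies the last inequality for at most $4q$ values of $a$. Under $P_\circ^N$, with $a$ uniform and independent, the event therefore has probability at most $4q/M=o(1)$. This contradicts Step 4. Hence
$$Q_d(\epsilon)>(\lambda\eta)^{-2}=\Omega\big(\epsilon^{-2d/(d+2)}/\log^2(1/\epsilon)\big).\qquad∎$$
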